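\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\nn}[1]{\norm{#1}_{NN}}
\newcommand{\spn}[1]{\norm{#1}_{sp}}
\newcommand{\om}[1]{\norm{#1}_{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Noisy Matrix Completion at the Ideal Nuclear Norm Radius:\\
An $n^{2/5}$ Rank Law Attained by Rank-Drop Steps}
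\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-drop steps were designed to keep the iterates of the Frank-Wolfe (FW) algorithm at low rank. We determine how low the rank can be in least squares matrix completion on the nuclear norm ball. Let an incoherent, well conditioned $n\times n$ matrix $M$ of fixed rank $r$ be sampled uniformly at rate $p\ge n^{-3/5+\epsilon}$. Let the noise be Gaussian, with standard deviation $\sigma>0$ at most a constant times the typical entry, and let the radius be the nuclear norm of $M$. We prove that, with probability tending to one, every solution has rank
$(1+o(1))(2000/9\pi^2)^{1/5}\,r^{3/5}n^{2/5}$.
This value depends on neither $p$ nor $\sigma$. To leading order, no feasible matrix within $\sigma^2n^{3/5-\epsilon}$ of the optimal objective has a smaller rank, while FW with rank-drop steps and a slowly growing radius converges without ever using a larger one. The results extend to bounded aspect ratios and to nearby radii.
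\end{abstract}

\section{Introduction}

Projection-free methods for the nuclear norm constrained problem
\begin{equation}\label{prob}
\min_{X\in\mathbb{R}^{m\times n}} f(X)\quad \text{s.t.}\quad \nn{X}\le\delta
\end{equation}
store their iterates in factored form, so their time and memory grow with the rank. The Frank-Wolfe (FW) algorithm adds a rank-one matrix at every iteration, and Cheung and Li \cite{CL} introduced \emph{rank-drop steps} to undo this growth. On their smallest matrix completion problem the final rank fell from about $501$ to about $42$, and no intermediate iterate had a much larger rank. They proved convergence, but no bound on the rank. This leaves two questions. What is the lowest rank at which such a problem can be solved? Can rank-drop steps stay at that rank throughout?

The experiments in \cite{CL} contain a clue. Over four datasets the final ranks are about $42$, $67$, $140$ and $202$, and an unrelated solver returns nearly the same numbers. The rank therefore appears to be a property of the problem, and it grows with the dimension. One might instead have expected that noisy observations of a rank $r$ matrix $M$, with the ideal radius $\delta=\nn{M}$, lead to a solution of rank near $r$.

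We show that this expectation fails for arbitrarily small noise, and we find the correct value. Suppose that $M$ is incoherent and well conditioned, $r$ is fixed, $m\asymp n$, the sampling is uniform with rate $p\ge n^{-3/5+\epsilon}$, and the noise is Gaussian and at most of the order of the entries. Then with probability tending to one the rank of every solution at the ideal radius is
\begin{equation}\label{law0}
(1+o(1))\Big(\frac{500}{9\pi^2}\Big)^{1/5} r^{3/5}\,(mn)^{1/10}(\sqrt m+\sqrt n)^{2/5}.
\end{equation}
For $m=n$ this is about $1.864\,r^{3/5}n^{2/5}$. The same value bounds from below the rank of every sufficiently accurate feasible point (Theorem \ref{thm:main}). It bounds from above the rank of every iterate of a rank-drop FW method started at zero (Corollary \ref{cor:alg}). Thus, in this model, both questions are answered including the leading constant. We assume neither uniqueness of the solution nor strict complementarity.

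When $p=1$, the solution is obtained by soft thresholding singular values, and \eqref{law0} is a short calculation at the edge of the Marchenko--Pastur law. The difficulty is the sampling. The rank is decided in a spectral window of relative width $n^{-2/5}$, whereas sampling perturbs the relevant matrix by $(np)^{-1/2}$ in relative spectral norm, which can be nearly $n^{-1/5}$. Moreover, this perturbation depends on the unknown solution, and rank is not continuous.

\subsection{Notation}
We write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for singular values, and $\nn{B}$, $\spn{B}$, $\norm{B}_F$, $\norm{B}_\infty$ for the nuclear, spectral, Frobenius and largest entry norms. Vector norms without a subscript are Euclidean. The trace inner product is $\ip{\cdot}{\cdot}$ and the entrywise product is $\circ$. We put
$\sym(B)=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$,
and $Q_{12}$ is the upper right $m\times n$ block of a matrix $Q$ of order $m+n$.

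Limits are taken as $n\to\infty$. The symbols $\lesssim$ and $c>0$ refer to constants that depend only on fixed parameters. We write $Y\prec Y'$ if, for every fixed $a>0$, the inequality $Y\le n^aY'$ holds with probability tending to one, simultaneously for all indices, parameters and matrices in the statement. A term $O_\prec(Y')$ has absolute value $\prec Y'$.

\section{The Frank-Wolfe Algorithm and Rank-Drop Step}

A FW step moves $X$ towards a minimizer of $\ip{\nabla f(X)}{\cdot}$ over the ball, which is given by one leading singular pair. If $f$ is convex with $L$-Lipschitz gradient, then $j\ge1$ steps with line search leave an error of at most $8L\delta^2/(j+2)$ \cite{Jaggi}. The bound is unaffected by extra feasible steps that do not increase $f$.

Let $X$ be feasible, of rank at least two, with thin SVD $U_X\Sigma_XV_X^\top$. For a unit vector $s$, the exterior rank-drop step of \cite{CL} is
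\begin{equation}\label{drop}
X'=X+\frac{\alpha}{\delta-\alpha}\big(X-\delta\,U_Xss^\top V_X^\top\big)
=\frac{\delta}{\delta-\alpha}\,U_X(\Sigma_X-\alpha ss^\top)V_X^\top,
\qquad \alpha=\frac1{s^\top\Sigma_X^{-1}s}.
\end{equation}
The matrix $\Sigma_X-\alpha ss^\top$ is positive semidefinite and singular, with trace $\nn{X}-\alpha$. Hence $X'$ is feasible and its rank is one less than that of $X$. On the boundary of the ball, this is an in-face step of maximal length \cite{FGM}.

\subsection{Earlier Work on the Rank of the Solution}
Several FW variants have costs or guarantees expressed through the rank of the solution \cite{AHHL,Garber,QWZ}. They take this rank as a parameter of the problem.

Statistical results give rank close to $r$ under strong regularization. Koltchinskii, Lounici and Tsybakov \cite{KLT} prove rank recovery for a modified estimator. Chen et al.\ \cite{CCFMY} show that the penalized least squares solution is extremely close to a rank $r$ matrix when the penalty is a large constant times $\sigma\sqrt{np}$. Our proof shows that the ideal radius corresponds to the penalty $(1+o(1))\sigma\sqrt p(\sqrt m+\sqrt n)$. This is the spectral norm of the sampled noise, and those results do not cover it. In multivariate regression, Bunea, She and Wegkamp \cite{BSW} observed that the best error and the correct rank occur at different penalties. Donoho and Gavish \cite{DG} used the Marchenko--Pastur law to analyze soft thresholding of fully observed matrices.

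The exponent $2/5$ is known from a different problem. It was predicted for ground states of vector spin glasses, by a balance at the spectral edge like the one below \cite{Hastings,AM}. Recent rigorous work on the rank of random semidefinite programs includes \cite{BN,ORS}. To our knowledge, \eqref{law0} has not been established for matrix completion.

\section{The Rank of the Solution}

\subsection{The Completion Model}
Let $\Omega$ have independent Bernoulli$(p)$ entries, and let $\xi$ be an independent matrix of independent standard Gaussians. The objective is
\begin{equation}\label{obj}
f(X)=\tfrac12\sum_{i,j}\Omega_{ij}\,(X_{ij}-M_{ij}-\sigma\xi_{ij})^2 .
\end{equation}

\begin{assumption}\label{ass}
The numbers $r\ge1$, $\mu\ge1$ and $\epsilon>0$ are fixed, and $n/\mu\le m\le n$. The matrix $M$ is deterministic, of rank $r$, with thin SVD $U\Sigma V^\top$. All rows of $U$ and $V$ have norm at most $\mu/\sqrt n$, and
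\[
\sigma_1(M)\le\mu\,\sigma_r(M),\qquad 0<\sigma\le\mu\,\sigma_r(M)/n,\qquad n^{-3/5+\epsilon}\le p\le1 .
\]
\end{assumption}

The natural unit for the radius is $\nu=\sigma(\sqrt m+\sqrt n)/\sqrt p$. Our main result allows any fixed offset from the ideal radius in this unit. We write $f^*$ for the optimal value of \eqref{prob}.

\begin{theorem}\label{thm:main}
Let $f$ be given by \eqref{obj} and let Assumption \ref{ass} hold. Fix $t\in\mathbb{R}$ and $\zeta>0$, and put
\[
\delta=\nn{M}+t\nu,\qquad
\rho=\Big(\frac{500}{9\pi^2}\Big)^{1/5}(r+t)_+^{3/5}\,(mn)^{1/10}(\sqrt m+\sqrt n)^{2/5}.
\]
With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] Every solution $X$ of \eqref{prob} satisfies $\abs{\rank(X)-\rho}\le\zeta n^{2/5}$.
\item[(b)] Every feasible $X$ with $f(X)\le f^*+\sigma^2n^{3/5-\epsilon}$ has rank at least $\rho-\zeta n^{2/5}$.
\item[(c)] For every radius in $(0,\delta]$ and every solution $X$ at that radius, at most $\rho+\zeta n^{2/5}$ singular values of $\nabla f(X)$ exceed $\sigma_1(\nabla f(X))-\sigma\sqrt p$.
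\end{enumerate}
\end{theorem}

The rest of this section states the steps of the proof, always under Assumption \ref{ass}. All proofs are in Appendix \ref{app}.

\subsection{The Penalized Problem}
Decreasing $\epsilon$ strengthens Theorem \ref{thm:main}, so assume $\epsilon\le1/10$. Rescale so that $\nu=1$, and define
\[
w=n^{-2/5},\quad d=np,\quad \beta=n^{-\epsilon/6},\quad
H=\frac{\sigma}{p}\,\Omega\circ\xi,\quad \Psi_{ij}=\frac{\Omega_{ij}}p-1,\quad \om{X}^2=\frac1p\norm{\Omega\circ X}_F^2 .
\]
Then $n=w^{-5/2}$, $wd\ge\beta^{-6}$ and $\sigma_r(M)\gtrsim\sqrt d$. Up to an additive constant, $f/p+\theta\nn{\cdot}$ equals
\[
\Phi_\theta(X)=\tfrac12\om{X-M}^2-\ip HX+\theta\nn X .
\]
The residual is $R(X)=-\nabla f(X)/p=H-\Omega\circ(X-M)/p$.

The entries of $H$ are independent and centered, with variance $(\sqrt m+\sqrt n)^{-2}$ and sparsity parameter $\sqrt d$. We use the local Marchenko--Pastur law for such matrices, rewritten for $G(z)=(\sym(H)-z)^{-1}$.

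\begin{theorem}[\cite{DY,HLS}]\label{thm:mp}
There is $c_0>0$ such that, for each fixed $a>0$ and all $z$ with $\abs{\operatorname{Re}z-1}\le c_0$ and $n^{-1+a}\le y=\im z\le c_0$,
\[
\norm{G(z)}_\infty\prec1,\qquad
\abs*{\frac{\tr G(z)}{m+n}-g_{MP}(z)}\prec\frac1{d\sqrt y}+\frac1{ny},\qquad
\spn H-1\prec\frac1d+n^{-2/3}.
\]
Here $g_{MP}$ is the Stieltjes transform of the symmetrized Marchenko--Pastur singular value law with ratio $m/n$ and upper edge $1$. The failure probabilities decay faster than any power of $n$.
\end{theorem}

Let $\cN(\theta)$ count the singular values of $H$ above $\theta$. Let $S_\theta$ be obtained from $H$ by replacing each singular value $\lambda$ with $(\lambda-\theta)_+$.

\begin{lemma}\label{lem:count}
Let $K=\frac{4\sqrt2}{3\pi}(mn)^{1/4}(\sqrt m+\sqrt n)$. In probability, uniformly for bounded $x\ge0$,
\[
\cN(1-xw)=K(xw)^{3/2}+o(1/w),\qquad \nn{S_{1-xw}}=\tfrac25K(xw)^{5/2}+o(1).
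\]
\end{lemma}

The next theorem transfers these counts to the completion problem.

\begin{theorem}\label{thm:pen}
Fix $x_0,x>0$. With probability tending to one, the following hold for all $\theta\ge1-x_0w$.
\begin{enumerate}
\item[(a)] If $X$ minimizes $\Phi_\theta$, then at most $\cN(\theta-xw)+2x/w$ singular values of $R(X)$ are at least $\theta(1-\beta w)$. The same number bounds $\rank(X)$.
\item[(b)] If $\theta\le2$ and $\Phi_\theta(X)\le\min\Phi_\theta+\beta w\theta^2$, then $\rank(X)\ge\cN(\theta+xw)-x/w$.
\item[(c)] If $\theta\le2$ and $X$ minimizes $\Phi_\theta$, then $\nn X=\nn M-r\theta+\nn{S_\theta}+o(1)$, uniformly.
\end{enumerate}
\end{theorem}

Part (c) explains the law. Shrinking the $r$ signal directions frees $r$ units of nuclear norm, and the solution spends $r+t$ units on noise directions. Solving $\frac25Ky^{5/2}=r+t$ gives $Ky^{3/2}=\rho$.

To prove Theorem \ref{thm:pen}, we compare $X$ with an explicit matrix that has a noise part and a signal part. From now on, all estimates are uniform over $\theta\ge1-x_0w$, for any fixed $x_0$.

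\subsection{The Noise Directions}
We work on the event $\spn H\le1+w/2$, and define
\[
A=(1+w)I-\sym(H)\succeq\tfrac w2I,\qquad \cE(X)=(1+w)\nn X-\ip HX\ge\tfrac w2\nn X .
\]
If $Q$ is the positive part of $\sym(X)$, then
\begin{equation}\label{lift}
X=2Q_{12},\qquad \tr Q=\nn X,\qquad \ip BX=\ip{\sym(B)}Q,\qquad \cE(X)=\ip AQ .
\end{equation}
The sampling errors are too large in spectral norm, so we will measure them relative to $A$. First we replace $S_\theta$ by a nearby matrix with small entries.

\begin{lemma}\label{lem:N}
There is a matrix $N=N_\theta$, equal to zero if $\theta\ge1+w$, such that $\norm N_\infty\prec w^3/\sqrt\beta$. It is obtained from $H$ by replacing each singular value $\lambda$ with a number $g(\lambda)$ satisfying $0\le g(\lambda)\lesssim w^2/(1+w-\lambda)$. Moreover,
\[
\nn N\prec1,\quad \cE(N)\prec w,\quad \spn{N-S_\theta}\lesssim\beta w,\quad \nn{N-S_\theta}\prec\beta,\quad
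\theta\nn N-\ip{H-N}N\prec\beta w .
\]
\end{lemma}

The next two lemmas bound the sampled norm from above and from below. Both allow the matrices to depend on $\Omega$ and $\xi$.

\begin{lemma}\label{lem:upper}
Every symmetric $Q$ satisfies $\om{Q_{12}}\prec w^{-1}\norm{A^{1/2}QA^{1/2}}_F$. In particular, $\om X\prec\cE(X)/w$ for every $X$.
\end{lemma}

Let $h_b(y)$ be the Huber function, equal to $y^2/2$ for $\abs y\le b$ and to $b\abs y-b^2/2$ otherwise. Set $b=w^3/\beta$ and $h(D)=\sum_{ij}h_b(D_{ij})$.

\begin{lemma}\label{lem:huber}
If $\norm B_\infty\le b$, $\nn B\le1/\beta$ and $\nn D\le2/\beta$, then
$\ip{\Psi\circ B}D+\frac12\om D^2\ge h(D)-O_\prec(\beta w)$.
\end{lemma}

A small value of $h(D)$ still permits a few large entries. The following lemma excludes them in the noise directions.

\begin{lemma}\label{lem:spread}
For every $x\in\mathbb{R}^m$ and every index set $J$ with $\abs J\le n/\log^2n$,
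$\norm x^2\prec\norm{x_{J^c}}^2+\norm{(I-HH^\top)x}^2$.
The same holds in $\mathbb{R}^n$ with $H^\top H$.
\end{lemma}

\subsection{The Signal Directions}
Let $\tilde U\tilde\Sigma\tilde V^\top$ be the best rank $r$ approximation of $M+H$. Write $X_\perp=(I-\tilde U\tilde U^\top)X(I-\tilde V\tilde V^\top)$, and define
\[
\tilde X=\tilde U(\tilde\Sigma-\theta I)_+\tilde V^\top+N,\qquad
C=\tilde U\min(\tilde\Sigma,\theta I)\tilde V^\top,\qquad
\Delta=\tilde X-N-M,\qquad E=\Psi\circ\Delta .
\]
Then $\Delta=H-H_\perp-M_\perp-C$. Hence, with $D=X-\tilde X$,
\begin{equation}\label{res}
R(X)=C+H_\perp+M_\perp-N-E-\Psi\circ N-\Omega\circ D/p .
\end{equation}
Call a matrix \emph{flat of size $a$} if it is a sum of boundedly many terms $xy^\top$ with $n\norm x_\infty\norm y_\infty\prec a$.

\begin{lemma}\label{lem:signal}
\begin{enumerate}
\item[(a)] The entries of $\tilde U$ and $\tilde V$ are $O_\prec(n^{-1/2})$. The matrices $H-H_\perp$, $\Delta$ and $M_\perp$ are flat of sizes $1$, $\theta$ and $d^{-1/2}$. Also $\tr\tilde\Sigma=\nn M+o(1)$ in probability, and $\nn{N-N_\perp}\prec w^{3/2}$.
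\item[(b)] $\norm{D-D_\perp}_F\prec\om{D-D_\perp}$ for all $D$.
\item[(c)] $\abs{\ip{E-E_\perp}D}\prec\theta\om D/\sqrt d+\theta\nn D/d$ for all $D$.
\item[(d)] $\spn{A^{-1/2}\sym(E)A^{-1/2}}\prec\theta/\sqrt{wd}\le\theta\beta^3$.
\end{enumerate}
\end{lemma}

Together, these lemmas localize every nearly optimal point.

\begin{lemma}\label{lem:compare}
If $\Phi_\theta(X)\le\Phi_\theta(\tilde X)+\beta w\theta^2$, then $D=X-\tilde X$ satisfies
\[
\om D^2+\abs{\Phi_\theta(X)-\Phi_\theta(\tilde X)}\prec\beta w\theta^2,\qquad \nn D\prec\theta .
\]
If also $\theta\le2$, then $\norm{X_\perp-S_\theta}_F^2\prec\beta w$.
\end{lemma}

\section{Convergence Analysis}

Algorithm \ref{alg} alternates a FW step with one attempted rank-drop step, as in \cite{CL}, with two changes. First, $s$ is the in-face away direction of \cite{FGM}. Garber \cite{Garber} uses this choice for drop steps on the spectrahedron, to reduce the rank near a strictly complementary solution. Second, the radius grows gradually, as in the warm start schemes of \cite{MHT,MMBS}. Every iterate is then nearly optimal for its own radius, which makes the rank bound hold from the first iteration.

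\begin{algorithm}[ht]
\caption{Rank-Drop Frank-Wolfe with a Growing Radius}\label{alg}
\begin{algorithmic}
\STATE Input: $\delta$, $L$ and $\gamma\in(0,20L\delta]$.
\STATE $X_0\gets0$, \quad $e_0\gets\gamma^2/(200L)$, \quad $\iota\gets e_0^2/(8L\delta^2\spn{\nabla f(0)})$
\FOR{$k=1,2,\dots$}
\STATE $\delta_k\gets\min\{\delta,\ \gamma/(20L)+(k-1)\iota\}$
\STATE $Z\gets-\delta_kuv^\top$, for a leading singular pair $(u,v)$ of $\nabla f(X_{k-1})$
\STATE $X\gets$ a minimizer of $f$ on the segment $[X_{k-1},Z]$; \quad $X_k\gets X$
\IF{$\rank(X)\ge2$}
\STATE $W\gets U_X^\top\nabla f(X)V_X$; \quad $s\gets$ a unit eigenvector for the largest eigenvalue of $W+W^\top$
\STATE Form $X'$ by \eqref{drop} with radius $\delta_k$. If $f(X')\le f(X)$, set $X_k\gets X'$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f$ be convex on $\mathbb{R}^{m\times n}$, with gradient $L$-Lipschitz in Frobenius norm, and let $1\le q<\min\{m,n\}$. Suppose that at every radius in $(0,\delta]$ a solution $X^*$ satisfies
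$\sigma_{q+1}(\nabla f(X^*))\le\sigma_1(\nabla f(X^*))-\gamma$.
Then all the matrices $X$, $X'$ and $X_k$ in Algorithm \ref{alg} have rank at most $q+1$. Moreover,
\[
f(X_{k_0+j})-f^*\le\frac{8L\delta^2}{j+2}\quad(j\ge1),\qquad
k_0=1+\lceil\delta/\iota\rceil=O\Big(1+\frac{L^3\delta^3\spn{\nabla f(0)}}{\gamma^4}\Big).
\]
\end{theorem}

Theorem \ref{thm:main}(c) supplies the hypothesis, and Theorem \ref{thm:main}(b) gives the matching lower bound.

\begin{corollary}\label{cor:alg}
In the setting of Theorem \ref{thm:main}, let $t>-r$ and run Algorithm \ref{alg} with $L=1$ and $0<\gamma\le\sigma\sqrt p$. With probability tending to one, $f(X_k)\to f^*$ and the largest rank over the whole run is $(1+o(1))\rho$. Any method that returns a feasible point within $\sigma^2n^{3/5-\epsilon}$ of $f^*$ must reach rank $(1-o(1))\rho$.
\end{corollary}

\section{Complexity Per Iteration}
An iteration uses two gradients, one leading singular pair, one line search, two rank-one SVD updates and a symmetric eigenproblem of order at most $q+1$. In Corollary \ref{cor:alg}, the factors occupy $O(n^{7/5})$ numbers, and a gradient costs $O(n^{2/5})$ operations per observation. For $\gamma=\sigma\sqrt p$, the length $k_0$ of the growth phase is polynomial in $n$ and $\nn M/\sigma$. The polynomial is large. The schedule is chosen for the proof and is not meant for practical use.

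\section{Comparison with Reported Experiments}
We ran no new experiments. Table \ref{tab} divides the final ranks reported in \cite{CL} by the factor $F=(mn)^{1/10}(\sqrt m+\sqrt n)^{2/5}$ from \eqref{law0}. The ranks vary by a factor of almost five, while the ratios stay between $1.64$ and $1.81$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\hline
Dataset & Users & Movies & $F$ & Rank & Rank$/F$\\
\hline
MovieLens 100k & 943 & 1,682 & 23.0 & 41.6 & 1.81\\
MovieLens 1M & 6,040 & 3,900 & 39.4 & 67 & 1.70\\
MovieLens 10M & 82,248 & 10,681 & 85.3 & 140 & 1.64\\
MovieLens 20M & 138,493 & 27,278 & 112.2 & 202 & 1.80\\
\hline
\end{tabular}
\caption{Average final ranks of rank-drop FW in \cite{CL}.}\label{tab}
\end{table}

This agreement is only suggestive. The data are not uniformly sampled, the radii were chosen by validation, and the runs stopped at a relative gap of $10^{-2}$. Our theorems do not apply to these runs.

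\section{Discussion}
Under Assumption \ref{ass}, reducing the noise shrinks the spurious part of the solution without reducing its rank to leading order. A guarantee stated in terms of the rank of the solution should therefore be read, at the ideal radius, with a rank of order $n^{2/5}$. Reducing the radius by $r\nu$ makes the rank $o(n^{2/5})$.

The sampling condition says that the number of observations exceeds the order $n^{7/5}$ of the number of parameters in the solution by a factor $n^\epsilon$. We do not know whether the law persists at lower rates. We have also not proved that validation selects a radius with bounded $t$.

\section{Conclusions}
For uniformly sampled noisy completion under Assumption \ref{ass}, we determined the rank of the nuclear norm constrained solution near the ideal radius. To leading order, this rank is necessary for any sufficiently accurate feasible point, and it is sufficient for every iterate of a projection-free method with rank-drop steps.

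\appendix
\section{Omitted Proofs}\label{app}

By the scalar and matrix Bernstein inequalities \cite{Tropp}, with probability tending to one every row and column of $\Omega$ has at most $2d$ ones, and $\spn\Psi\prec n/\sqrt d$. Note that $\Psi\circ xy^\top=\diag(x)\Psi\diag(y)$ and $B=\Omega\circ B/p-\Psi\circ B$. Hence a flat matrix $B$ of size $a$ satisfies
\begin{equation}\label{flat}
\om B\prec a,\qquad \spn{\Psi\circ B}\prec a/\sqrt d,\qquad
\abs{\ip BD}\prec a\om D+a\nn D/\sqrt d\quad\text{for all }D.
\end{equation}
Flipping the signs of rows and columns, in both $M$ and $\xi$, preserves the law of $\xi$ and the conclusions of Theorems \ref{thm:main} and \ref{thm:pen}. We therefore assume that the rows of $U$ and $V$ carry independent uniform signs, independent of $(\Omega,\xi)$. Since $\beta$ is a fixed negative power of $n$, a term $O_\prec(\beta^cY)$ can always be absorbed into $Y\ge0$.

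\subsection{Proof of Lemma \ref{lem:count} and Resolvent Estimates}
\begin{proof}
For entries of unit variance, the Marchenko--Pastur counting density of squared singular values is $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$, where $\lambda_\pm=(\sqrt n\pm\sqrt m)^2$. Substituting $\lambda=\lambda_+(1-y)^2$ gives the density $(1+o(1))\frac32K\sqrt y$ as $y\to0$.

Place mass $w$ at $(\lambda-1)/w$ for each eigenvalue $\lambda$ of $\sym(H)$. At a fixed point of the upper half plane, the Stieltjes transform of this measure differs from its Marchenko--Pastur counterpart by $O_\prec(1/(wd)+w)$, by Theorem \ref{thm:mp}. Along a subsequence where $m/n$ converges, convergence of the imaginary parts gives vague convergence in probability to a measure without atoms. Together with $\spn H\le1+w/2$, this gives the count. It is uniform in $x$ by monotonicity. Integrating it gives the second formula.
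\end{proof}

We record some further consequences. The entrywise bound at $y=n^{-1+a}$ shows that unit eigenvectors with eigenvalue within $c_0$ of $1$ have entries $O_\prec(n^{-1/2})$. Let $\abs{\operatorname{Re}z-1}\lesssim w$ and $\beta w\le y=\im z\le w$. The other eigenvalues contribute $O(y)$ to $\im G_{jj}$, so
\begin{equation}\label{diagG}
\im G_{jj}\prec n^{-1}\im\tr G+y\prec\sqrt w,\qquad \norm{Ge_j}^2=\im G_{jj}/y\prec\sqrt w/y .
\end{equation}
Comparing eigenvalues gives $A^{-1}\preceq-5\operatorname{Re}G(1+w+\mathrm{i}w)$ and $\norm{A^{-1}x}\lesssim\norm{G(1+\mathrm{i}w)x}$. Therefore
\begin{equation}\label{diagA}
(A^{-1})_{jj}\prec1,\qquad (A^{-2})_{jj}\prec w^{-1/2}.
\end{equation}

Fix an index $i$, and let $\chi=\sym(H)e_i$. Let $G'$ be the resolvent with row and column $i$ deleted, padded with zeros. It is independent of $\chi$ and obeys the same bounds as $G$. The Schur complement formula gives
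\begin{equation}\label{schur}
Ge_j=G'e_j-(\chi^\top G'e_j)\,Ge_i\qquad(j\ne i).
\end{equation}
For $x$ independent of $\chi$, Bernstein's inequality gives $\abs{\chi^\top x}\prec\norm x/\sqrt n+\norm x_\infty/\sqrt d$. Since $\im G'$ is positive semidefinite, all its entries are $O_\prec(\sqrt w)$. Thus
\[
\abs{\chi^\top G'e_j}\prec w\sqrt{w/y}+d^{-1/2},\qquad
\abs{\im\chi^\top G'e_j}\prec w\sqrt{w/y}+\sqrt{w/d}.
\]
The $i$th coordinate of \eqref{schur} now gives
\begin{equation}\label{offG}
\abs{\im G_{ij}}\prec w/\sqrt\beta\qquad(i\ne j).
\end{equation}
A union bound over a polynomially fine grid makes this uniform in $i$, $j$ and $z$.

Finally, let $P_i$ project onto the coordinates $j$ with $\sym(\Omega)_{ij}=1$, and take $z=1+\mathrm{i}w$. As $P_i$ is independent of $G'$, the matrix Chernoff inequality and \eqref{diagG} give $\spn{G'P_i}^2\prec p/w^2+w^{-1/2}$. By \eqref{schur},
$\spn{(G-G')P_i}^2\prec w^{-1/2}(dw^2+1)=p/w+w^{-1/2}$.
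Since $p\ge w^{3/2}$, we obtain
\begin{equation}\label{rowrip}
\spn{A^{-1}P_i}\prec\sqrt p/w .
\end{equation}

\subsection{Proof of Lemma \ref{lem:N}}
\begin{proof}
Put $\eta=\beta w$ and $\psi(\lambda)=(\lambda-\theta)_+\mathbf 1\{\lambda\le1+w\}$. Let $\varphi$ be the convolution of $\psi$ with the probability density
\[
\frac1\pi\Big(\frac{2\eta}{x^2+\eta^2}-\frac{2\eta}{x^2+4\eta^2}\Big)=\frac{6\eta^3}{\pi(x^2+\eta^2)(x^2+4\eta^2)} .
\]
Define $N=2\varphi(\sym(H))_{12}$, so that $g(\lambda)=\varphi(\lambda)-\varphi(-\lambda)\ge0$. We have
\[
\varphi(\sym(H))=\frac1\pi\int\psi(x)\,\big(2\im G(x+\mathrm{i}\eta)-\im G(x+2\mathrm{i}\eta)\big)\,dx .
\]
Since $\int\psi\lesssim w^2$, the entry bound follows from \eqref{offG}.

Write $T(\lambda)=w/(1+w-\lambda)$. For $0\le\lambda\le1+w/2$, we claim that
\[
\abs{g(\lambda)-(\lambda-\theta)_+}\lesssim\eta\,T(\lambda)^4,\qquad\text{and hence}\qquad g(\lambda)\lesssim w\,T(\lambda)^4 .
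\]
Within distance $O(w)$ of $1$, use $\abs{\psi(\lambda-x)-\psi(\lambda)}\lesssim\abs x$ and the first absolute moment $O(\eta)$ of the density. At a larger distance $x$ from $1$, use $\varphi\lesssim w^2\eta^3/x^4$. The latter also bounds $\varphi(-\lambda)$.

By \eqref{diagA}, $\sum_iT(\sigma_i(H))^2\le w^2\tr A^{-2}\prec1/w$. This gives the bounds on $\nn N$, $\cE(N)$ and $N-S_\theta$. The last quantity in the lemma is the sum of $g(\lambda)(\theta-\lambda+g(\lambda))$ over the singular values. Each term is $O(\eta wT(\lambda)^3)$, whether $\lambda\ge\theta$ or $\lambda<\theta$. The sum is therefore $O_\prec(\eta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}
\begin{proof}
Work in an eigenbasis of $A$, with eigenvalues $a_k$. Let $Q'$ keep the entries $(k,l)$ of $Q$ with $a_l\le a_k$, and let $Q''=Q-Q'$. Then $\norm{Q'A}_F$ and $\norm{AQ''}_F$ are at most $\norm{A^{1/2}QA^{1/2}}_F$. By \eqref{rowrip},
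\[
\sum_i\norm{e_i^\top Q'P_i}^2\le\sum_i\norm{e_i^\top Q'A}^2\spn{A^{-1}P_i}^2\prec\frac p{w^2}\norm{Q'A}_F^2 .
\]
The same argument applies to the columns of $Q''$, which proves the first claim. For the second, use \eqref{lift} and bound the Frobenius norm of a positive semidefinite matrix by its trace.
\end{proof}

\subsection{Proof of Lemma \ref{lem:huber}}
\begin{proof}
Let $Z$ be the supremum of $\abs{\sum\Psi_{ij}h_{2b}(X_{ij})}$ over $\nn X\le3/\beta$. The function $h_{2b}$ is $2b$-Lipschitz and vanishes at zero. Let $\varepsilon$ be a matrix of independent signs. Symmetrization and contraction \cite{LT} give
\[
\mathbb{E}Z\lesssim\frac b{\beta p}\,\mathbb{E}\spn{\varepsilon\circ\Omega}
\lesssim\frac{bn\sqrt{\log n}}{\beta\sqrt d}
=\frac{w\sqrt{\log n}}{\beta^2\sqrt{wd}} .
\]
Hence $Z\prec\beta w$. For $\abs y\le b$, we have $h_{2b}(y+x)\ge y^2/2+xy+h_b(x)$. It follows that
\[
\tfrac12\om{B+D}^2\ge\tfrac12\norm B_F^2+\ip BD+h(D)-Z,\qquad
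\tfrac12\om B^2\le\tfrac12\norm B_F^2+Z .
\]
Subtracting proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spread}}
\begin{proof}
We use a net argument at several sparsity scales, as in invertibility proofs for sparse matrices \cite{BR}. Let $x^*_a$ be the $a$th largest absolute entry of $x$, and put $q_a=\min\{ad,n\}$.

Fix $x$ and a column of $\Omega$. With probability at least $c\min\{1,ap\}$, the column has at least $c\max\{1,ap\}$ ones among the positions of the $a$ largest entries of $x$. In that case the corresponding entry of $H^\top x$ is Gaussian, with standard deviation at least $cx^*_a\sqrt{a/q_a}$. The columns are independent. So, except with probability $e^{-cq_a}$, at least $cq_a$ entries of $H^\top x$ have absolute value at least $cx^*_a\sqrt{a/q_a}$.

Suppose that $x$ is supported on a set $\mathcal I$ with $\abs{\mathcal I}\le m/2$. The rows of $H$ outside $\mathcal I$ are independent of $H^\top x$. Applying the same argument to these rows and the vector $H^\top x$ gives
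\begin{equation}\label{small}
\norm{(HH^\top x)_{\mathcal I^c}}\ge c\sqrt a\,x^*_a
\end{equation}
except with probability $2e^{-cq_a}$.

For an integer $l\ge0$, put $l'=\lfloor q_{l+1}/\log^2n\rfloor$. Take an $n^{-10}$-net of the unit vectors on each support of size $l'$. There are $e^{O(l'\log n)}$ points in total. By a union bound, with probability tending to one, \eqref{small} holds up to an error $n^{-9}\norm x$ for all such supports, all $x$ on them and all $l<a\le l'$.

Now let $x$ be arbitrary. Let $\mathcal I$ contain its $l'$ largest entries, and let $x^{(l)}$ denote $x$ with its $l$ largest entries removed. Applying \eqref{small} to $x_{\mathcal I}=x-x^{(l')}$ gives, for $l<a\le l'$,
\[
\sqrt a\,x^*_a\lesssim\norm{x^{(l')}}+\norm{(I-HH^\top)x}+n^{-9}\norm x .
\]
Summing $(x_a^*)^2$ over $a$ bounds $\norm{x^{(l)}}$ by $O(\sqrt{\log n})$ times this right side. Since $d\ge n^{2/5}$, three applications of $l\mapsto l'$ lead from $0$ to $\lfloor n/\log^2n\rfloor$. This proves the claim. The proof for $H^\top H$ is the same.
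\end{proof}

\subsection{Proof of Lemma \ref{lem:signal}}
\begin{proof}
(a) Put $\omega=1/\sigma_r(M)\lesssim d^{-1/2}$. Let $x$ stack one of the $r$ leading singular pairs of $M+H$, with singular value $\lambda\gtrsim1/\omega$. Then
\[
x=\sum_{l\ge0}\lambda^{-l}\sym(H)^l\,x',\qquad x'=\lambda^{-1}\sym(M)x .
\]
The vector $x'$ is a combination, with bounded coefficients, of the vectors $(u;0)$ and $(0;v)$, where $u$ and $v$ are columns of $U$ and $V$. By Hoeffding's inequality for the random signs, $\sym(H)^l$ maps each of these to a vector with entries $O_\prec(n^{-1/2})$, for each fixed $l$. The terms with $l\ge4$ have total Euclidean norm $O(\omega^4)=O(\omega/\sqrt n)$. Therefore
\begin{equation}\label{expand}
\tilde U=UO_1+Y_1,\qquad \tilde V=VO_2+Y_2,
\end{equation}
where $Y_1$, $Y_2$, $H^\top Y_1$ and $HY_2$ have entries $O_\prec(\omega/\sqrt n)$. The $r\times r$ matrices $O_1$ and $O_2$ are orthogonal up to $O_\prec(\omega)$.

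Consequently $(I-\tilde U\tilde U^\top)U$ and $(I-\tilde V\tilde V^\top)V$ have entries $O_\prec(\omega/\sqrt n)$. So $M_\perp$ is flat of size $\sigma_1(M)\omega^2\lesssim\omega$. Substituting \eqref{expand} into $H-H_\perp$ and $C$ shows that $H-H_\perp$ is flat of size $1$, and that
\begin{equation}\label{delta1}
\Delta=\Delta_1+\Delta_2,\qquad \Delta_1=UU^\top H+HVV^\top+UBV^\top,\qquad \spn B\lesssim\theta,
\end{equation}
with $\Delta_1$ and $\Delta_2$ flat of sizes $\theta$ and $\theta\omega$.

Next,
$\nn M+\tr U^\top HV\le\tr\tilde\Sigma\le\nn M+\tr\tilde U^\top H\tilde V$.
The entries of $U^\top HV$ have variance $O(1/n)$, so both correction terms are $o(1)$ by \eqref{expand}.

For a column $v$ of $V$, Lemma \ref{lem:N} gives $\norm{Nv}^2\lesssim w^4\norm{A^{-1}(0;v)}^2$. Averaging over the signs and using \eqref{diagA} bounds this by $O_\prec(w^{7/2})$. Also $\spn{NY_2}\prec w\omega\lesssim w^{3/2}$. The same bounds hold on the left, so $\nn{N-N_\perp}\prec w^{3/2}$.

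(b) By \cite[Theorem 4.1]{CR}, with probability tending to one, $\om Z^2\ge\frac12\norm Z_F^2$ for all $Z$ of the form $UB_1+B_2V^\top$. Write $D-D_\perp=\tilde UB_1+B_2\tilde V^\top$, with $\norm{B_1}_F,\norm{B_2}_F\le\norm{D-D_\perp}_F$. By \eqref{expand}, this differs from such a $Z$ by $Y_1B_1+B_2Y_2^\top$. Each row and column has at most $2d$ observations, so the difference is $O_\prec(\omega)\norm{D-D_\perp}_F$ in both norms. This proves (b).

(c) By \eqref{flat}, $\spn{\Psi\circ\Delta_2}\prec\theta/d$. This is an admissible error in both (c) and (d), so we may replace $E$ by $\Psi\circ\Delta_1$. By \eqref{delta1} and linearity, it suffices to prove (c) and (d), without the factor $\theta$, for
\[
E=\diag(x)\Psi\diag(y),\qquad (x,y)\in\{(u,v),\ (Hv,v),\ (u,H^\top u)\},
\]
where $u$ and $v$ are columns of $U$ and $V$. These finitely many matrices do not depend on $\theta$.

For a column $v'$ of $V$, we have $\abs{\sum_j\Psi_{ij}y_jv'_j}\prec d^{-1/2}$. If $y=v$, this is Bernstein's inequality for $\Omega$. If $y=H^\top u$, it is Hoeffding's inequality for the signs of $v'$. So $EV$ has entries $O_\prec((nd)^{-1/2})$, and by symmetry so does $E^\top U$. Thus $UU^\top E+EVV^\top-UU^\top EVV^\top$ is flat of size $d^{-1/2}$. It differs from $E-E_\perp$ by $O_\prec(\omega\spn E)=O_\prec(1/d)$ in spectral norm. Now apply \eqref{flat}.

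(d) Condition on $(\Omega,\xi)$, and split $A^{-1/2}=[\Gamma_1\ \Gamma_2]$ into $m$ and $n$ columns. We must bound $\spn{\Gamma_1E\Gamma_2^\top}$. By symmetry, assume $y=v$.

First suppose that $x$ is a Rademacher sum, independent of the signs of $v$, with covariance of spectral norm $O(1/n)$. We have
\[
\Gamma_1E\Gamma_2^\top=\sum_jv_j\,a_j(\Gamma_2e_j)^\top,\qquad a_j=\Gamma_1\diag(\Psi e_j)\,x .
\]
By \eqref{diagA}, the columns of $\Gamma_1$ and $\Gamma_2$ have norm $O_\prec(1)$. By the Khintchine--Kahane inequality, $\norm x_\infty\prec n^{-1/2}$ and
$\norm{a_j}^2\prec n^{-1}\norm{\Gamma_1\diag(\Psi e_j)}_F^2\prec n/d$,
with the corresponding bounds on all fixed moments. The two variance parameters of the sum over the signs of $v$ are therefore bounded, in the sense of $\prec$, by
\[
n^{-1}\spn{\Gamma_1\diag(x)\Psi}^2\prec\frac1{wd},\qquad
n^{-1}\max_j\norm{a_j}^2\,\spn{\Gamma_2}^2\prec\frac1{wd}.
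\]
The matrix Rademacher inequality \cite{Tropp} bounds the conditional expectation of the norm by $O_\prec((wd)^{-1/2})$. This covers $x=u$. It also covers $x=H\bar v$, where $\bar v$ is a copy of $v$ with independent signs.

For $x=Hv$, the matrix is quadratic in the signs. Its diagonal terms contribute $(p^{-1}-1)H\diag(v_j^2)$ to $E$. This has spectral norm $O(1/d)$, as does the diagonal part for $x=H\bar v$. After multiplication by $\Gamma_1$ and $\Gamma_2^\top$, both have norm $O(1/(wd))$. By decoupling \cite{PG}, the expected norm of the off-diagonal part is at most a constant times that for $x=H\bar v$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:compare}}
\begin{proof}
\emph{Step 1: a lower bound on the objective.} Assume for now that $\nn D\le\theta/\beta$. Put $\bar h=h(D)$ if $\theta\le2$, and $\bar h=0$ otherwise. Since $\spn{H-S_\theta}\le\theta$,
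\[
e=\theta\nn{X_\perp}-\ip{H-S_\theta}{X_\perp}\ge0 .
\]
By \eqref{res} at $\tilde X$, we have $\Phi_\theta(X)-\Phi_\theta(\tilde X)=T_1+T_2+T_3$, where
\begin{gather*}
T_1=\theta\nn X-\theta\nn{\tilde X}-\ip{C+H_\perp-N}D,\\
T_2=\ip{E-M_\perp}D,\qquad T_3=\ip{\Psi\circ N}D+\tfrac12\om D^2 .
\end{gather*}
Recall that $N=0$ when $\theta>2$, and that $w^{3/2}/\beta\le\beta w$.

Norm duality gives $\theta\nn X\ge\ip CX+\theta\nn{X_\perp}$. The triangle inequality gives $\theta\nn{\tilde X}\le\ip C{\tilde X-N}+\theta\nn N$. We also have $D_\perp=X_\perp-N_\perp$, $\ip C{N_\perp}=0$ and $\nn{N-N_\perp}\prec w^{3/2}$. With Lemma \ref{lem:N}, these give
\begin{align*}
T_1&\ge\theta\nn{X_\perp}-\ip{H-N}{X_\perp}-\big(\theta\nn N-\ip{H-N}N\big)-O_\prec(\beta w)\\
&\ge e-O_\prec\big(\beta\,\cE(X_\perp)+\beta w\big).
\end{align*}
Note that $\cE(N_\perp)\prec w$. By \eqref{lift} and Lemma \ref{lem:signal}(d), $\abs{\ip E{D_\perp}}\prec\theta\beta^3(\cE(X_\perp)+w)$. Lemma \ref{lem:signal}(c), and \eqref{flat} for $M_\perp$, then give
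\[
\abs{T_2}\le\tfrac18\om D^2+O_\prec\big(\beta\theta\,\cE(X_\perp)+\beta w\theta^2\big).
\]
Lemma \ref{lem:huber} with $B=2N$, divided by two, gives $T_3\ge\frac14\om D^2+\frac12\bar h-O_\prec(\beta w)$. For $\theta>2$ this holds trivially.

It remains to control $\cE(X_\perp)$. Comparing eigenvalues shows that $\theta I-\sym(H-S_{\theta-w})\succeq c\theta A$. With $N'=N_{\theta-w}-N_\theta$, it follows that
\[
c\theta\,\cE(X_\perp)\le e+\ip{S_{\theta-w}-S_\theta}{X_\perp}\le e+\ip{N'}{X_\perp}+O(\beta)\,\cE(X_\perp).
\]
If $\theta>2$, then $N'=0$. Otherwise $\ip{N'}{X_\perp}=\ip{N'}D+O_\prec(w)$. Since $\norm{N'}_\infty\le b$, we also have $\ip{N'}D\le h(D)+\frac12\norm{N'}_F^2=h(D)+O_\prec(w)$. In either case,
\begin{equation}\label{energy}
\theta\,\cE(X_\perp)\lesssim e+\bar h+O_\prec(w).
\end{equation}
Adding the three estimates and absorbing the errors gives
\begin{equation}\label{growth}
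\Phi_\theta(X)-\Phi_\theta(\tilde X)\ge\tfrac18\big(e+\bar h+\om D^2\big)-O_\prec(\beta w\theta^2).
\end{equation}

\emph{Step 2: removing the restriction on $D$.} Under the hypothesis of the lemma, \eqref{growth} and \eqref{energy} give
\[
e+\bar h+\om D^2\prec\beta w\theta^2,\qquad \cE(X_\perp)\prec\theta w .
\]
By Lemma \ref{lem:upper}, $\nn{D_\perp}+\om{D_\perp}\prec\theta$. The matrix $D-D_\perp$ has rank at most $2r$, so Lemma \ref{lem:signal}(b) gives $\nn D\prec\theta$. In particular, the sublevel set in the lemma contains no point with $\nn D=\theta/\beta$. It is convex and contains $\tilde X$, so all its points satisfy the restriction. This proves the first assertions.

\emph{Step 3: the Frobenius bound.} Let $\theta\le2$. Call an entry \emph{large} if $\abs{D_{ij}}>b$. Since $h(D)\prec\beta w$, there are $O_\prec(\beta w/b^2)=O_\prec(\beta^3n^2)$ large entries, and the squares of the other entries sum to $O_\prec(\beta w)$. Call a row or column \emph{heavy} if it has more than $\beta n$ large entries. There are $O_\prec(\beta^2n)$ of these.

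Let a prime denote restriction to the rows and columns that are not heavy. The columns of $\tilde U'$ and $\tilde V'$ are orthonormal up to $o(1)$. Let $\Pi$ be the orthogonal projection onto the matrices $\tilde U'B_1+B_2\tilde V'^\top$. Then
$\norm{\Pi B}_F\lesssim\norm{\tilde U'^\top B}_F+\norm{B\tilde V'}_F$.
Put $Z=(D-D_\perp)'$, so that $Z=\Pi D'-\Pi(D_\perp)'$. We bound three contributions to $Z$.
\begin{itemize}
\item The entries of $D'$ that are not large contribute $O_\prec(\sqrt{\beta w})$.
\item Each row and column of $D'$ has at most $\beta n$ large entries. By the entry bounds on $\tilde U$ and $\tilde V$, these contribute $O_\prec(\sqrt\beta)(\norm Z_F+\norm{D_\perp}_F)$.
\item We have $\tilde U^\top D_\perp=0$ and $D_\perp\tilde V=0$, and the deleted parts of $\tilde U$ and $\tilde V$ have norm $O_\prec(\beta)$. So $(D_\perp)'$ contributes $O_\prec(\beta)\norm{D_\perp}_F$.
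\end{itemize}
Hence $\norm Z_F^2\prec\beta w+\beta\norm{D_\perp}_F^2$. The same bound holds for the sum of $(D_\perp)_{ij}^2$ over the positions that are neither large nor in a heavy row or column.

Apply Lemma \ref{lem:spread} to each column of $D_\perp$ that is not heavy, taking $J$ to be its large positions together with the heavy rows. Then apply it to every row, taking $J$ to be the heavy columns. This gives
\[
\norm{D_\perp}_F^2\prec\beta w+\beta\norm{D_\perp}_F^2+\norm{(I-HH^\top)D_\perp}_F^2+\norm{D_\perp(I-H^\top H)}_F^2 .
\]
Since $(I-\sym(H)^2)^2\preceq O(1)A$, expanding any $B$ in its SVD shows that
\[
\norm{(I-HH^\top)B}_F^2+\norm{B(I-H^\top H)}_F^2\lesssim\spn B\,\cE(B).
\]
For $B=X_\perp$ and $B=N_\perp$, the right side is $O_\prec(w\norm{D_\perp}_F+w^2)$. Therefore $\norm{D_\perp}_F^2\prec\beta w$. Finally, $\norm{N_\perp-S_\theta}_F^2\prec\beta w$ by Lemmas \ref{lem:N} and \ref{lem:signal}(a).
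\end{proof}

\subsection{Proof of Theorem \ref{thm:pen}}
\begin{proof}
Lemma \ref{lem:compare} applies to $X$ in each part.

(a) Suppose that the count fails, and put $j=\lceil x/w\rceil$. The space spanned by eigenvectors of $\sym(R(X))$ with eigenvalue at least $\theta(1-\beta w)$ then has dimension at least $\cN(\theta-xw)+3r+j$. Choose a $j$-dimensional subspace of it that is orthogonal to
\begin{itemize}
\item the eigenvectors of $\sym(H)$ with eigenvalue above $\theta-xw$, and
\item the columns of $(\tilde U;0)$, $(0;\tilde V)$ and $(M_\perp;0)$.
\end{itemize}
For $y$ in this subspace, $y^\top\sym(C+H_\perp+M_\perp)y=y^\top\sym(H)y$. Moreover,
\[
y^\top\big(\theta I-\sym(H-N)\big)y\ge c\theta\,y^\top Ay,\qquad
y^\top\big(\theta I-\sym(R(X))\big)y\le2\beta\theta\,y^\top Ay ,
\]
where $c$ depends on $x$ and $x_0$. By \eqref{res} and Lemma \ref{lem:signal}(d),
\[
-y^\top\sym(\Psi\circ N+\Omega\circ D/p)\,y\ge\tfrac c2\theta\,y^\top Ay .
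\]
Take a basis $y_1,\dots,y_j$ that is orthonormal for $A$, and put $Y=2w^2(\sum_ly_ly_l^\top)_{12}$. Summing gives
\begin{equation}\label{contra}
-\ip{\Psi\circ N+\Omega\circ D/p}Y\gtrsim\theta w .
\end{equation}
We have $\nn Y\le2jw\lesssim1$, and $\om Y\prec w\sqrt j\lesssim\sqrt w$ by Lemma \ref{lem:upper}. So Lemma \ref{lem:compare} gives
$\abs{\ip{\Omega\circ D/p}Y}\le\om D\om Y\prec\sqrt\beta\,\theta w$.
Lemma \ref{lem:huber}, applied to $N$ and $\sqrt\beta\,Y$, gives $-\ip{\Psi\circ N}Y\prec\sqrt\beta\,w$. These two bounds contradict \eqref{contra}.

By optimality, $R(X)\in\theta\,\partial\nn X$. Thus $\theta$ is a singular value of $R(X)$ with multiplicity at least $\rank(X)$, which gives the rank bound.

(b) We have $\rank(X_\perp)\le\rank(X)$. The Eckart--Young theorem gives
\[
\big(\cN(\theta+xw)-\rank(X)\big)(xw)^2\le\norm{X_\perp-S_\theta}_F^2\prec\beta w ,
\]
which proves (b).

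(c) Expanding the objective gives
\[
\theta\big(\nn X-\nn{\tilde X}\big)=\Phi_\theta(X)-\Phi_\theta(\tilde X)-\ip{\Omega\circ(\Delta+N)/p}D-\tfrac12\om D^2+\ip{H-H_\perp}D+\ip H{D_\perp}.
\]
Since $\om{\Delta+N}\prec1$, Lemma \ref{lem:compare} and \eqref{flat} show that every term except the last is $o(1)$. By (a) and Lemma \ref{lem:count}, $X_\perp-S_\theta$ has rank $O(1/w)$. Its nuclear norm is therefore $O_\prec(\sqrt\beta)$. It follows that $\nn{D_\perp}=o(1)$, so the last term is also $o(1)$. Finally, Lemmas \ref{lem:N} and \ref{lem:signal}(a) give
\[
\nn{\tilde X}=\tr\tilde\Sigma-r\theta+\nn{N_\perp}+o(1)=\nn M-r\theta+\nn{S_\theta}+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Define $x_*\ge0$ by $\frac25K(x_*w)^{5/2}=(r+t)_+$, and put $\theta_*=1-x_*w$. Since $K\asymp n=w^{-5/2}$, the number $x_*$ is bounded. It is bounded away from zero if $t>-r$. Also
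\[
K(x_*w)^{3/2}=K^{2/5}\big(\tfrac52(r+t)_+\big)^{3/5}=\rho .
\]
By Lagrange duality, a solution $X$ at any positive radius minimizes $\Phi_{\hat\theta}$ for $\hat\theta=\spn{R(X)}$, and the constraint is tight if $\hat\theta>0$. Adding two optimality inequalities shows that the nuclear norm of a minimizer of $\Phi_\theta$ is nonincreasing in $\theta$, for any choice of minimizers.

Fix a small $x>0$. By Theorem \ref{thm:pen}(c) and Lemma \ref{lem:count}, the minimizers for $\theta_*-xw$ have nuclear norm greater than $\delta$. Hence $\hat\theta\ge\theta_*-xw$ at every radius in $(0,\delta]$. By Theorem \ref{thm:pen}(a), both $\rank(X)$ and the number of singular values of $R(X)$ that are at least $\hat\theta(1-\beta w)$ are at most
\[
\cN(\theta_*-2xw)+2x/w\le\rho+O(x/w).
\]
In the original units, this gap in the spectrum of $\nabla f(X)$ is $p\nu\hat\theta\beta w\ge\frac12\sigma\sqrt{pn}\,\beta w\ge\sigma\sqrt p$. Taking $x$ small in terms of $\zeta$ proves (c) and the upper bound in (a).

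Part (b) is trivial if $t\le-r$. Otherwise take $x<x_*/2$. The minimizers for $\theta_*+xw$ have nuclear norm less than $\delta$, so the multiplier at radius $\delta$ satisfies $\hat\theta\le\theta_*+xw$. Let $X$ be as in (b). It is feasible, the constraint is tight at the solution, and $p\nu^2\ge\sigma^2n$. In rescaled units we therefore have
\[
\Phi_{\hat\theta}(X)-\min\Phi_{\hat\theta}\le n^{-2/5-\epsilon}\le\beta w\hat\theta^2 .
\]
Theorem \ref{thm:pen}(b) gives $\rank(X)\ge\cN(\theta_*+2xw)-x/w\ge\rho-O(x/w)$. This proves (b), and with it the lower bound in (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
\begin{proof}
Let $v(\delta')$ be the optimal value at radius $\delta'$, and put $\Lambda=\spn{\nabla f(0)}$. The function $v$ is convex and nonincreasing, and $v(\delta')\ge v(0)-\Lambda\delta'$. It is therefore $\Lambda$-Lipschitz.

We claim that $f(X)-v(\delta_k)\le e_0$ after every FW step. For $k=1$, convexity and smoothness at zero bound this gap by $L\delta_1^2/2\le e_0$. An accepted rank-drop step does not increase the gap, and enlarging the radius adds at most $\Lambda\iota$. The line search does at least as well as the step $\tau=e_0/(4L\delta^2)\le1$, which leaves a gap of at most
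\[
(1-\tau)e_0+\Lambda\iota+2L\delta^2\tau^2=e_0 .
\]
This proves the claim. Since $\delta_k=\delta$ for $k\ge k_0$, the stated rate is the usual FW rate.

A FW step raises the rank by at most one. It remains to show that the rank-drop step is accepted whenever $\rank(X)>q$. Let $G^*$ be the gradient at the solution $X^*$ for radius $\delta_k$, and let $\lambda=\spn{G^*}$. Optimality gives $\ip{G^*}{X^*}=-\lambda\delta_k$ and $\ip{G^*}{X-X^*}\ge0$. For a smooth convex function,
\[
f(X)-f(X^*)\ge\ip{G^*}{X-X^*}+\frac1{2L}\norm{\nabla f(X)-G^*}_F^2 .
\]
Hence
\[
\ip{G^*}X\le-\lambda\delta_k+e_0,\qquad \norm{\nabla f(X)-G^*}_F\le\sqrt{2Le_0}=\gamma/10 .
\]
The symmetric part of $-U_X^\top G^*V_X$ is a compression of $\sym(-G^*)$ to a space of dimension greater than $q$. By interlacing, its smallest eigenvalue is at most $\lambda-\gamma$. So the choice of $s$ ensures that $\hat Z=U_Xss^\top V_X^\top$ satisfies $\ip{G^*}{\hat Z}\ge-\lambda+0.8\gamma$.

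Since $\nn{X-\alpha\hat Z}\le\delta_k-\alpha$, we obtain $\ip{G^*}X\ge-\lambda\delta_k+0.8\gamma\alpha$. Thus $\alpha\le\gamma/(160L)\le\delta_k/8$. The step length $\tau'=\alpha/(\delta_k-\alpha)$ then satisfies $2L\tau'\delta_k\le\gamma/70$. Using $\norm{X-\delta_k\hat Z}_F\le2\delta_k$ and $e_0\le\gamma\delta_k/10$, we conclude that
\[
f(X')-f(X)\le\tau'\big(e_0-0.8\gamma\delta_k+0.2\gamma\delta_k+2L\tau'\delta_k^2\big)<0 .\qedhere
\]
\end{proof}

\end{document}
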